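# How Much Rank Does a Frozen Dictionary Guarantee? Tight Limits of Collapse-Proof Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

CPLearn scores $f$-dimensional embeddings against $c$ frozen random sign vectors and relies on a large $c$ to prevent dimensional collapse. We determine how much rank a near-minimal loss enforces, assuming free normalized embeddings, a uniform prior and a batch size divisible by $c$. For $2f\le c\le 2^{f/3}$, with high probability, the least rank at which the loss approaches its infimum as the temperature vanishes is
$$\Theta\left(\min\left\{\frac cf,\ \frac{\log c}{\log\big(1+\log c/\log (c/f)\big)}\right\}\right).$$
Equivalently, this is the least dimension of a linear projection that keeps $c$ random vertices of the cube in convex position. For CPLearn's own temperature rule with $\epsilon=c^{-k}$, fixed $k>1$ and $f\ll c\le 2^{o(f)}$, we prove a sharp threshold at rank $f/k^2$. Finally, at vanishing temperature, no sign dictionary of size $2^{o(f)}$ enforces rank above $(1/2+o(1))f$, and one of polynomial size attains this value.

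## 1 Introduction

Embeddings suffer dimensional collapse when they occupy a small subspace of the available space. Sansone, Lebailly and Tuytelaars (2025) address this failure with CPLearn, whose projector ends in a frozen dictionary. For an orthogonal dictionary with $c=f$, they show that the optimal embeddings aligned with the codes have identity covariance. They then recommend $c\gg f$ random codes, on the grounds that these are orthogonal on average.

Training only brings a loss close to its minimum. A useful guarantee should therefore have the form *small loss implies large rank*. We find the best guarantee of this form.

Our contributions, all with free normalized embeddings, a uniform prior and a batch size divisible by $c$, are:

- For random dictionaries with $2f\le c\le2^{f/3}$, we determine the enforced rank at vanishing temperature up to absolute constants. It is $O(\log f)$ for every dictionary size polynomial in $f$.
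- For $c/f\to\infty$ and logit scale $o(\sqrt{f\log c})$, we determine the enforced rank at positive temperature, including its leading constant.
- We identify the largest rank that any sign dictionary of subexponential size can enforce at vanishing temperature.

The first result is the main one. Its lower bound holds against every subspace chosen after seeing the dictionary.

§2 reviews earlier work, §3 states and explains the results, and §4 concludes. Proofs are in the appendices.

## 2 Related Work

**Rank of embeddings and logits.** Jing et al. (2022) study dimensional collapse through the embedding spectrum. Grivas et al. (2022) observe that a low-rank softmax layer can never predict a class lying inside the convex hull of the others. A trainable classifier avoids this already in dimension two (Jiang et al., 2024). The closest result we know for a prescribed structure is by Garrod et al. (2026, Proposition C.1). They show that logit matrices diagonalized by a Sylvester–Hadamard matrix need rank exactly $\log_2c$ to separate $c$ classes. There the subspace is spanned by fixed eigenvectors, whereas ours is arbitrary.

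**Projections of point sets.** Random projections preserve the vertices of a well-separated polytope in dimension $O(\log c)$ (see Vu et al., 2017). Donoho and Tanner (2009) count faces of randomly projected polytopes. Martínez-Sandoval and Padrol (2019) study optimal vertex-preserving projections of hypersimplices. Theorem 1 shows when choosing the projection beats $\log c$ for random cube vertices, and by how much.

The closest lower bound is due to Montanari and Zhou (2022). For Gaussian points, fixed $c/f$ and fixed target dimension $r$, they show that a limiting projected distribution can lie on a smooth hypersurface only if $r\ge c/f$. The last step of Appendix D.2 is a covering argument of the same kind. We must also handle growing $r$, arbitrary convex surfaces, and projections of sign vectors that are far from Gaussian.

Littlewood–Offord bounds for sets in convex position (Fox et al., 2023; Grebennikov and Kwan, 2025) concern one fixed projection in fixed dimension. Ellipsoid fitting (see Koehler and Sohn, 2026) prescribes a quadratic surface, and is trivial for sign vectors when the rank is unrestricted.

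**Borrowed tools.** We use the leverage reweighting of Cohen et al. (2015), the entropy argument of Spencer (1985), a norm from Montgomery-Smith (1990), and the classical lifting to a paraboloid. Theorem 3 is a short reduction to Alon, Frankl and Rödl (1985).

## 3 Setting and Properties

**Notation.** Logarithms are natural and $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $h_T$ is $h$ with its entries outside $T$ set to zero. Constants $C$ are absolute and may change between occurrences. "With high probability" (w.h.p.) refers to $f\to\infty$. We write $\alpha=c/f$.

**Overview of the model.** The dictionary $W\in\{\pm1\}^{f\times c}$ has columns $w_1,\dots,w_c$, called codes. It is *random* if its entries are independent uniform signs. After rescaling the embeddings $h_i$ to unit length, the CPLearn projector is
$$p_{ij}\propto\exp\big(\lambda\langle h_i,w_j\rangle/\sqrt f\big),\qquad \lambda=\log\frac{1-\epsilon(c-1)}{\epsilon}>0 .$$
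The temperature vanishes as $\epsilon\to0$, that is, as $\lambda\to\infty$. A second view gives probabilities $p'_{ij}$.

Let $q$ be uniform on $[c]$, let $\bar p=\frac1n\sum_ip_i$, and fix $\beta>0$. The CPLearn loss equals $\log c+\mathcal E$, where
$$\mathcal E=-\frac\beta n\sum_{i,j}p_{ij}\log p'_{ij}+KL(q\,\|\,\bar p)\ \ge0 .$$
As in the original analysis, the backbone has infinite capacity, so the embeddings are free, and the batch size $n$ is a multiple of $c$. Let $\mathcal E_r(\lambda)$ be the infimum of $\mathcal E$ over embeddings whose span has dimension at most $r$.

### 3.1 Near-Minima of the Loss Function

A vector $h$ *exposes* code $j$ if $\langle h,w_j\rangle>\langle h,w_k\rangle$ for all $k\ne j$. A subspace exposes $j$ if one of its vectors does. Define
$$\rho(W)=\min\{\dim V:\ V\subseteq\mathbb R^f\text{ exposes every code}\}.$$
This is the least dimension of a linear image in which the codes are $c$ distinct vertices of their convex hull. Appendix A proves the following.

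**Lemma 1 (Certificate).** *If a fraction $u$ of the codes satisfies $\max_ip_{ij}\le1/2$, then $\mathcal E\ge u\log(1+\beta\log2)$. If the codes are distinct, then $\inf_\lambda\mathcal E_r(\lambda)=0$ if and only if $r\ge\rho(W)$, and in that case $\mathcal E_r(\lambda)\to0$ as $\lambda\to\infty$.*

Thus $\rho(W)$ is exactly the rank that a near-minimal loss certifies uniformly in the temperature.

### 3.2 Properties of the Dictionary

Our main result is proved in Appendices B–D.

**Theorem 1 (Enforced rank).** *Let $W$ be random with $2f\le c\le2^{f/3}$. Put*
$$L=\frac{\log c}{\log\alpha},\qquad \Lambda=\frac{\log c}{\log(1+L)} .$$
*There is an absolute constant $C$ such that w.h.p.*
$$C^{-1}\min\{\alpha,\Lambda\}\le\rho(W)\le C\min\{\alpha,\Lambda\}.$$
*If $\alpha\log\alpha=o(\log c)$, then for every fixed $\zeta>0$, w.h.p.*
$$(1-\zeta)\alpha\le\rho(W)\le\alpha+2\log_2(\alpha+2)+5 .$$

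The formula interpolates between three regimes.

| Dictionary size | Enforced rank |
|---|---|
| $2\le\alpha\le\log c/\log\log c$ | $\Theta(c/f)$ |
| $\log c/\log\log c\le\alpha\le\exp((\log c)^{0.99})$ | $\Theta(\log c/\log\log c)$ |
| $f^{1.01}\le c\le 2^{f/3}$ | $\Theta(\log c)$ |

In the first regime, each dimension supplies $f$ parameters and can place about $f$ codes on a convex surface. This parameter count then stops being the right answer. Most projected codes already lie near a sphere, and a single extra dimension can correct all the outliers at once. That correction gives the term $\Lambda$.

For the lower bound, we show that every subspace has many cube vertices that project well inside the image of the cube. A slight random perturbation pushes such a vertex outward in any prescribed direction of the subspace. If all codes were exposed, these perturbations would reveal a region of substantial measure containing no code.

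**Corollary 1 (Price of linear rank).** *In the range of Theorem 1, w.h.p. $\rho(W)=O(\log f)$ if $c=f^{O(1)}$. Moreover, $\rho(W)=\Omega(f)$ w.h.p. if and only if $c=2^{\Omega(f)}$.*

*Proof.* We always have $\Lambda\le\log_2c$. If $\log c=\Omega(f)$, then $L\to1$ and $\alpha\ge\Lambda=\Omega(f)$. ∎

### 3.3 Practical Considerations

In practice the temperature is positive, which raises the enforced rank. Appendix E locates the threshold.

**Theorem 2 (Positive temperature).** *Let $W$ be random, with $\alpha\to\infty$ and $\lambda^2=o(f\log c)$. Put $r_\lambda=f(\log c/\lambda)^2$ and fix $\zeta\in(0,1)$.*

1. *If $(1+\zeta)r_\lambda\le r\le f$, then $\mathcal E_r(\lambda)\to0$ in probability.*
2. *If $1\le r\le(1-\zeta)r_\lambda$, then w.h.p. $\mathcal E_r(\lambda)\ge\frac{3\zeta}8\log(1+\beta\log2)$.*

If $\epsilon=c^{-k}$ with fixed $k>1$ and $\log c=o(f)$, the threshold is $(1+o(1))f/k^2$. The original choice $\epsilon=10^{-8}$, $c=16384$ has $k\approx1.9$, for which the asymptotic fraction is about $0.28$. So $\epsilon$ controls the rank guarantee, and making it smaller weakens that guarantee.

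One may also change the dictionary. Appendix F shows how far this helps.

**Theorem 3 (Best sign dictionary).** *Every dictionary of $c\geq2$ distinct sign vectors has $\rho(W)\le f/2+\sqrt{f\log c}+1$. For large $f$, some such dictionary with $c\le f(f+1)$ has $\rho(W)\ge f/32$, and some with $c\le f^3(f+1)$ has $\rho(W)\ge(1/2-o(1))f$.*

These dictionaries contain codes at Hamming distance one, so they are far from quasi-orthogonal.

## 4 Conclusions

At vanishing temperature, a random dictionary of polynomial size enforces at most logarithmic rank, and Theorem 1 gives the exact order. A linear rank guarantee at that size must come from the temperature or from a differently designed dictionary.

These results concern what the loss value implies. They do not assert that exact minimizers at positive temperature have low rank, or that gradient descent finds our constructions. The constructions also need $n\ge c$, as does the original theory. The leading constant of $\rho(W)$ outside the range $1\ll\alpha\ll\log c/\log\log c$ is not determined here.

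## A Proof of the Certificate Lemma

Call $j$ *weak* if $\max_ip_{ij}\le1/2$. Cross-entropy is at least entropy, so the first term of $\mathcal E$ is at least $\beta\log2\sum_{j\text{ weak}}\bar p_j$. Write
$$KL(q\|\bar p)=\sum_j\big[q_j\log(q_j/\bar p_j)-q_j+\bar p_j\big].$$
Every summand is nonnegative. For weak $j$, add $\beta\bar p_j\log2$ to the summand and minimize over $\bar p_j$. The minimum is $q_j\log(1+\beta\log2)$, which proves the inequality.

A code not exposed by the span of the embeddings is weak. Hence $r<\rho(W)$ implies $\mathcal E_r(\lambda)\ge c^{-1}\log(1+\beta\log2)$ for all $\lambda$.

If $r\ge\rho(W)$, take unit exposing vectors in an optimal subspace and use each one $n/c$ times in both views. As $\lambda\to\infty$, each $p_i$ tends to a point mass and $\bar p\to q$. Hence $\mathcal E\to0$. ∎

## B Low-Rank Constructions

We use three published facts about random sign matrices with $c\ge2f$.

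- **(F1)** A $d\times d$ sign matrix is singular with probability $e^{-\Omega(d)}$ (Kahn et al., 1995).
- **(F2)** W.h.p. $\|W\|\le\sqrt c+C\sqrt f$ (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** W.h.p. every $x\in\ker W$ has $\|x\|\le C\sqrt{\log(e\alpha)/f}\,\|x\|_1$. This is the Kashin–Garnaev–Gluskin bound, proved for sign matrices by Mendelson et al. (2007).

Since $c\le2^{f/3}$, the codes are distinct w.h.p.

### B.1 Interpolation: $\rho\le\alpha+2\log_2(\alpha+2)+5$ when $\alpha\le f^{1/4}$

Let $d=\lceil2\log_2(\alpha+2)\rceil$. Sort the codes into $2^d$ classes by their first $d$ coordinates. By Chernoff's bound, w.h.p. every class has at most $(1+\frac1{2\alpha})c2^{-d}$ codes.

Merge the classes into groups of at most $\lfloor2^d/(\alpha+1)\rfloor$ classes. This number is at least $2^d/(\alpha+2)$, so $\alpha+3$ groups suffice. Each group has at most $f-f/(2\alpha+2)\le f-d$ codes. Condition on the first $d$ coordinates and apply (F1) to the others. W.h.p. the codes in each group are linearly independent.

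Let $u=(2,4,\dots,2^f)$ and $x_j=\langle u,w_j\rangle$. These numbers are distinct. For each group $g$, choose $v_g$ with $\langle v_g,w_k\rangle=x_k^2$ for all $k$ in $g$. For $j$ in $g$, put
$$h_j=M(w_j)_{[d]}+2x_ju-v_g .$$
On the class of $j$ we have $\langle h_j,w_k\rangle=Md+x_j^2-(x_k-x_j)^2$, which is largest only at $k=j$. Outside that class the first term drops by at least $2M$. So $h_j$ exposes $j$ once $M$ is large. These vectors span at most $d+1+\alpha+3$ dimensions.

### B.2 Lifting: $\rho\le C\Lambda$

Let $L_0\ge2$ be a large constant. Suppose first that $L\le L_0$. W.h.p. the first $\lceil3\log_2c\rceil$ coordinates distinguish all codes. That coordinate subspace then exposes every code and has dimension $O(\Lambda)$.

Now let $L>L_0$, so that $c\le f^2$. Put $r=\lceil C_2\Lambda\rceil$ for a large constant $C_2$, and $\delta=L^{-1/4}$. Take $r$ disjoint blocks of $\ell=\lfloor f/r\rfloor$ coordinates. Let $y_j=U^\top w_j\in\mathbb R^r$ list the block sums of $w_j$, divided by $\sqrt\ell$.

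**Separation.** Let $Z$ be a coordinate of $y_j-y_k$, where $j\ne k$. The Berry–Esseen theorem gives $\mathbb Ee^{-Z^2/\delta}\le\sqrt\delta+C/\sqrt\ell\le2\sqrt\delta$. Therefore
$$\Pr\big(\|y_j-y_k\|^2\le5\delta r\big)\le(2e^5L^{-1/8})^r\le(1+L)^{-r/10}\le c^{-3}.$$
W.h.p. all squared distances exceed $5\delta r$.

**Correcting the radii.** Let $e_k=\|y_k\|^2-r$ and $z_k=e_k\mathbf 1\{|e_k|>\delta r\}$. Since $\sqrt L\ge\log(1+L)$, we have $\delta^2r\ge C_2\log\alpha$. Bernstein's inequality gives $\Pr(|e_k|>\delta r)\le2\alpha^{-4}$.

Also $\mathbb Ee_k^4\le Cr^2$, so $\mathbb Ez_k^2\le Cr\alpha^{-2}$. As $r\to\infty$, w.h.p. $\|z\|^2\le c\,r^{1.2}\alpha^{-2}$. By duality and (F3),
$$\min_v\|W^\top v-z\|_\infty=\max_{x\in\ker W,\ \|x\|_1\le1}\langle z,x\rangle\le Cr^{0.6}\le\delta r .$$
The last step uses $L\le\log_2c\le r^{1.2}$. So some $v$ satisfies $|\langle v,w_k\rangle-e_k|\le2\delta r$ for every $k$.

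Put $h_j=2Uy_j-v$. Then $\langle h_j,w_k\rangle$ is within $2\delta r$ of $\|y_j\|^2+r-\|y_j-y_k\|^2$. By separation, $h_j$ exposes $j$. These vectors span at most $r+1$ dimensions.

If $\alpha>f^{1/4}$, then $\Lambda=O(\log\alpha)=O(\alpha)$. Hence B.1 and B.2 give both upper bounds in Theorem 1. ∎

## C Three Lemmas on Projections of the Cube

Let $\mu$ be uniform on $\{\pm1\}^f$, and let $\hat\mu$ be the empirical distribution of the codes.

Exposure is an open condition. So any subspace of dimension at most $r$ can be enlarged and perturbed, without losing exposed codes, into an $r$-dimensional subspace $V$ in *general position*. This means that all $r\times r$ minors of a basis matrix are nonzero.

Fix such a $V$ and integers $m\ge1$ and $b\ge b_0$, where $b_0$ is a large absolute constant. Assume $f\ge3br$. For $B\subseteq[f]$ with $|B|\le2br$, write $T=[f]\setminus B$ and
$$N(h)=\max\{\langle h_T,x\rangle:\ \|x\|_\infty\le1,\ \|x\|^2\le br\},\qquad \Delta(h,w)=\sum_{a\in B:\ h_aw_a<0}|h_a| .$$
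We have $\|h_T\|\le N(h)\le\sqrt{br}\,\|h_T\|$. By general position, $N$ is a norm on $V$.

By duality, $N(h)=\min\{\|h'\|_1+\sqrt{br}\,\|h''\|:\ h_T=h'+h''\}$. Hoeffding's inequality applied to $h''$ gives
$$\mu\{w:\langle h_T,w\rangle>N(h)\}\le e^{-br/2}.\tag{1}$$

**Lemma 2 (Deep vertices).** *There is a set $B$ with $|B|\le2br$ for which*
$$G=\big\{w:\ \langle h_T,w\rangle\le\tfrac12N(h)+3\Delta(h,w)\ \text{ for all }h\in V\big\}$$
*satisfies $\mu(G)\ge\exp(-25re^{-b/300})$.*

*Proof.* **Reweighting.** Let $u_a$ be the rows of a basis matrix of $V$. Over $\xi\in(-\infty,0]^f$, minimize
$$\Phi(\xi)=\log\det\sum_ae^{\xi_a}u_au_a^\top-\frac1b\sum_a\xi_a .$$
By the Cauchy–Binet formula and general position, $\Phi(\xi)\ge(1/b-r/f)\|\xi\|_1-\text{const}$. So a minimizer exists.

At the minimizer, let $D=\operatorname{diag}(d_a)$ with $d_a=e^{\xi_a/2}\in(0,1]$. Let $P$ be the orthogonal projection onto $DV$, and put $\ell_a=P_{aa}>0$. Since $\partial_a\Phi=\ell_a-1/b$, we get $\ell_a\le1/b$, with equality on $J=\{a:d_a<1\}$. As $\sum_a\ell_a=r$, we have $|J|\le br$.

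**Pigeonhole.** For $w\sim\mu$, let $Y_a$ be an integer nearest to $4(Pw)_a$. Hoeffding's inequality gives $\Pr(|Y_a|\ge k)\le2e^{-k^2/(128\ell_a)}$ for integers $k\ge1$. Use $p\log(1/p)\le\sqrt p$ for the nonzero values and $p\log(1/p)\le1-p$ for the value zero. The entropy of $Y_a$ is then at most
$$Ce^{-1/(256\ell_a)}\le\ell_ae^{-b/300}.$$
So $(Y_a)_a$ has entropy at most $\omega:=re^{-b/300}$, and it has a level set $A$ with $\mu(A)\ge e^{-\omega}$.

Let $\bar x$ be the mean of $A$. Then $\|P(w-\bar x)\|_\infty\le1/4$ for $w\in A$. Jensen's inequality gives
$$e^{\|\bar x\|^2}\le\mathbb E\big[e^{\langle\bar x,w\rangle}\mid A\big]\le e^{\omega+\|\bar x\|^2/2},$$
so $\|\bar x\|^2\le2\omega$. Thus $J'=\{a:|\bar x_a|>1/4\}$ has at most $32\omega\le br$ elements. Set $B=J\cup J'$.

For a standard Gaussian vector $g$,
$$\mathbb Ee^{\|Pw\|^2/4}=\mathbb Ee^{\langle Pg,w\rangle/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}=2^{r/2}.$$
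Therefore
$$\mu\{\|Pw\|^2>br/8\}\le2^{r/2}e^{-br/32}\le e^{-b/300-2r}\le\omega e^{-2\omega}\le e^{-\omega}-e^{-2\omega}.$$
So $A'=\{w\in A:\|Pw\|^2\le br/8\}$ has measure at least $e^{-2\omega}$.

**Repair.** For $w\in A'$, let $z=(I-P)(w-\bar x)$. Then
$$w-z=\bar x+P(w-\bar x)=Pw+(I-P)\bar x .$$
This gives $\|z\|_\infty\le9/4$, $\|w-z\|^2\le br/4$, and $|w_a-z_a|\le1/2$ for $a\notin J'$.

Change $w$ on $J'$ to obtain a vertex $w'$ with $w'_az_a\ge0$ for all $a$. For $h\in V$ we have $\langle Dh,z\rangle=0$, and $d_a=1$ on $T$. Hence
$$\langle h_T,w'\rangle=\langle h_T,w-z\rangle-\sum_{a\in B}d_a|z_a|\,h_aw'_a\le\tfrac12N(h)+\tfrac94\Delta(h,w').$$
So $w'\in G$. The map $w\mapsto w'$ is at most $2^{32\omega}$-to-one, which gives $\mu(G)\ge e^{-25\omega}$. ∎

From now on, $B$ and $G$ are those of Lemma 2.

**Lemma 3 (Escape).** *Let $S\subseteq G$. For each $w\in S$, let $h_w\in V$ have $N(h_w)=1$. Put*
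$$S^+=\big\{w':\ \langle h_w,w'-w\rangle\ge\tfrac1{8m}\text{ for some }w\in S\big\}.$$
*Then $\mu(S)\le129^2m^4e^{7br/m}\mu(S^+)$.*

*Proof.* Write $\gamma=1/m$. Fix $w\in S$, put $h=h_w$ and $\Delta=\Delta(h,w)$, and let $x$ attain $N(h)$. Generate $w'$ by flipping the coordinates of $w$ independently, with probability

- $\gamma(1-x_aw_a)/4$ if $a\in T$;
- $\gamma$ if $a\in B$ and $h_aw_a<0$;
- $0$ otherwise.

The contribution of $T$ to $\langle h,w'-w\rangle$ has mean $\frac\gamma2(1-\langle h_T,w\rangle)\ge\frac\gamma4-\frac32\gamma\Delta$. Its variance is at most $2\gamma$. By Cantelli's inequality, it is at least $\frac\gamma8-\frac32\gamma\Delta$ with probability at least $\gamma/129$.

The contribution of $B$ is at least $2\gamma\Delta$ with probability at least $\gamma$. To see this, give each eligible coordinate one of $m$ uniform colors and flip those of the first color. Some color carries weight at least $\Delta/m$, and the colors are symmetric.

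The two contributions are independent. So $w'\in S^+$ with probability at least $\gamma^2/129$.

Compare this law with the reference law that flips every coordinate with probability $\gamma/4$. The reference law preserves $\mu$. Let $R$ be the likelihood ratio. Its second moment under the reference law is a product over coordinates. Each factor is at most $1+\gamma x_a^2/3$ on $T$ and at most $1+3\gamma$ on $B$, so the product is at most $e^{7br\gamma}$.

Draw $w\sim\mu$, and draw $w'$ from the reference law. By Cauchy–Schwarz,
$$\frac{\gamma^2}{129}\,\mu(S)\le\mathbb E\big[\mathbf 1_S(w)\,R\,\mathbf 1_{S^+}(w')\big]\le\sqrt{\mu(S)\,e^{7br\gamma}\,\mu(S^+)} .\qquad∎$$

Call a partition of the cube *$\eta$-accurate* if $|\hat\mu(A)-\mu(A)|\le\eta$ for every union $A$ of its cells. Consider a deterministic family of at most $e^{M_0}$ partitions, each with at most $M$ cells. By Hoeffding's inequality and a union bound, w.h.p. all of them are $\eta_0$-accurate, where
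$$\eta_0=\sqrt{(M_0+M+\log c)/c}.\tag{2}$$

**Lemma 4 (Counting exposed codes).** *Take an $\eta$-accurate partition and a set $X$ with $\mu(X),\hat\mu(X)\le\eta$. Let $F\subseteq[c]$. Suppose each $j\in F$ is exposed by some $h_j\in V$ with $N(h_j)=1$, and that*
$$|\langle h_j,w-w'\rangle|\le\frac1{20m}\quad\text{whenever }w,w'\notin X\text{ share a cell}.\tag{3}$$
*Then $|F|/c\le1-\mu(G)+10^5m^4e^{7br/m}\eta$.*

*Proof.* Let $A$ be the union of the cells containing a code $w_j\notin X$ with $j\in F$. The set $S=(A\cap G)\setminus X$ has
$$\mu(S)\ge|F|/c+\mu(G)-1-3\eta.$$
For $w\in S$, choose such a code $w_j$ in its cell and put $h_w=h_j$.

Suppose a point $w'\in S^+\setminus X$, with witness $w$, shares a cell with a code $w_k\notin X$. Applying (3) twice gives
$$\langle h_j,w_k-w_j\rangle\ge\frac1{8m}-\frac2{20m}>0,$$
which contradicts exposure. So the union of the cells meeting $S^+\setminus X$ has $\hat\mu$-measure at most $\eta$. Hence $\mu(S^+)\le3\eta$, and Lemma 3 finishes the proof. ∎

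## D Lower Bounds on the Enforced Rank

Let $Q$ be an $f\times r$ matrix whose columns are an orthonormal basis of $\{h_T:h\in V\}$. Normalize each exposing vector by $N(h_j)=1$ and write $(h_j)_T=Q\theta_j$. Then $\|\theta_j\|\le1$.

We use the standard fact that a subset of the unit ball of a $d$-dimensional normed space contains a $\delta$-net of size at most $(1+2/\delta)^d$. All nets are fixed before $W$ is drawn. The high-probability events below therefore hold for all $V$ at once.

### D.1 Large Dictionaries

**Proposition 1.** *There is an absolute $\kappa>0$ such that, if $\alpha\ge(\log c)^{40}$ and $c\le2^{f/3}$, then w.h.p. $\rho(W)>\kappa\Lambda$.*

*Proof.* Let $r=\lfloor\kappa\Lambda\rfloor$, $m=\lceil100L\rceil$ and $b=\lceil C_0\log(1+L)\rceil$. Choose $C_0$ so that $b\ge b_0$ and $e^{-b/300}\le\min\{1/L,\ b/2500\}$. Then $br=\Theta(\kappa\log c)$.

For small $\kappa$ we have $f\ge3br$ and
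$$\psi:=25re^{-b/300}+7br/m\le\tfrac1{10}\min\{\log\alpha,\ br\}.$$

Suppose $V$ exposes every code. Choose $\tilde Q$ with $\|Q-\tilde Q\|\le c^{-2}$ from a net of the matrices with $r$ orthonormal columns supported on $T$. View each $w$ as a linear functional on the column space of $\tilde Q$, and let $\|w\|_*$ be its norm dual to $N$.

Put $X=\{w:\|w\|_*>2\}$. A $\frac12$-net of the unit sphere of $N$, together with (1), gives $\mu(X)\le5^re^{-br/2}\le e^{-br/4}$.

Split the dual ball of radius 2 into at most $(1+640m)^r$ pieces of diameter at most $1/(80m)$. Partition the cube by making $X$ one cell, and sorting the other vertices by $w_B$ and by their piece. Since $N(\tilde Q\theta_j)\le2$, the left side of (3) is at most
$$\frac2{80m}+\frac{2\sqrt f}{c^2}\le\frac1{20m}.$$

This partition depends only on $(B,\tilde Q)$. So in (2) we may take $M_0=O(f\log^2c)$. For small $\kappa$ we may also take $M=\sqrt c$, since $2^{2br}(1+640m)^r\le c^{C\kappa}$. Thus $\eta_0\le C\alpha^{-1/4}$.

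Apply Lemmas 2 and 4 with $F=[c]$ and $\eta=\eta_0+e^{-br/4}$. They give
$$1\le10^5m^4e^{\psi}\big(C\alpha^{-1/4}+e^{-br/4}\big).$$
But $m^4=O(\log^4c)=O(\alpha^{1/10})$ and $br=\Theta(\kappa\log c)$. The right side tends to zero, a contradiction. ∎

### D.2 Small Ranks

**Proposition 2.** *For every $\zeta\in(0,1)$ there is $\kappa>0$ with the following property. If $2f\le c\le2^{f/3}$, $r\geq 1$ and $r\log(2r)\le\kappa\log c$, then w.h.p. every $r$-dimensional subspace exposes at most $rf+\zeta c$ codes.*

*Proof.* Let $C_1$ be a large integer depending on $\zeta$. Set
$$s=C_1r,\qquad b=\lceil300\log s\rceil,\qquad m=s^2,\qquad \delta=s^{-\lceil24/\zeta\rceil}.$$
Then $br\le m$, and $1/\delta$ is polylogarithmic in $c$. Taking $\kappa$ small makes $r\log(1/\delta)$ and $br$ arbitrarily small multiples of $\log c$. In particular $f\ge3br$.

By (F2), w.h.p. every matrix $R$ satisfies
$$\int\|R^\top w\|^2\,d\nu(w)\le C\|R\|_F^2\qquad\text{for }\nu\in\{\mu,\hat\mu\}.\tag{4}$$

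**Splitting the coordinates.** Let $I$ index the rows of $Q$ with norm above $\delta^6$, so that $|I|\le r\delta^{-12}$. Write $Q=Q_1+Q_2$, where $Q_1$ keeps the rows in $I$. We approximate the two parts as follows.

- Choose $\tilde Q_1$ from a $c^{-1}$-net of the matrices of norm at most 1 supported on $I$. Then $\|(Q_1-\tilde Q_1)^\top w\|\le\sqrt{|I|}/c\le\delta$ on the cube. The number of triples $(B,I,\tilde Q_1)$ is $\exp(\operatorname{polylog}c)$.
- Choose $\tilde Q_2$ from a $\delta$-net of the matrices of norm at most 1 that are supported on $T\setminus I$ and have row norms at most $\delta^6$. This net has at most $(3/\delta)^{rf}$ elements.

For an $f\times r$ matrix $R$, define a partition $\Pi(B,R)$. The vertices with $\|R^\top w\|>s^5$ form one cell. The others are sorted by $w_B$ and by the cube containing $R^\top w$ in a fixed grid of cubes of diameter $\delta$. For small $\kappa$, the number of cells is at most
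$$1+2^{2br}(3s^6/\delta)^r\le c^{1/4}.$$

Call an exposed code *flat* if $\|Q_2\theta_j\|\le s^{-8}$, and *steep* otherwise.

**Few codes are flat.** By (2), w.h.p. all the partitions $\Pi(B,\tilde Q_1)$ are $s^{-9}$-accurate. Let $P_2$ be the projection onto the column space of $Q_2$, and put
$$X=\{\|P_2w\|>s^5\}\cup\{\|\tilde Q_1^\top w\|>s^5\}.$$
By (4), both measures of $X$ are at most $Cr/s^{10}\le s^{-9}$. For a flat code, the left side of (3) is at most $3\delta+2s^{-3}\le1/(20m)$. Lemmas 2 and 4 bound the fraction of flat codes by
$$25r/s+10^5e^7/s\le\zeta/4 .$$

**The steep codes lie in a small set.** Put $\tilde Q=\tilde Q_1+\tilde Q_2$. Discard the codes with $\|(Q_2-\tilde Q_2)^\top w_j\|>s\delta$ or $\|\tilde Q^\top w_j\|>s^5$. By (4), this removes at most $\zeta c/4$ codes. Let $A$ be the union of the cells of $\Pi(B,\tilde Q)$ that contain a remaining steep code. We claim that
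$$\mu(A)\le2s^{11}\delta.\tag{5}$$

Condition on $w_{B\cup I}$, and put $y_0=\tilde Q_1^\top w$. Let $\mathcal J$ be the set of remaining steep codes that agree with $w$ on $B$. We may assume it is nonempty. Write $y_j=Q^\top w_j$ and $\mathcal Y=\{y_j:j\in\mathcal J\}$. Exposure gives
$$\langle\theta_j,y_k-y_j\rangle\le0\qquad(j,k\in\mathcal J).\tag{6}$$
If $w\in A$, then $y_0+\tilde Q_2^\top w$ is within $2s\delta$ of $\mathcal Y$.

First replace $\tilde Q_2^\top w$ by $\Sigma^{1/2}g$, where $\Sigma=\tilde Q_2^\top\tilde Q_2$ and $g$ is standard Gaussian in $\mathbb R^r$. For $j\in\mathcal J$ we have $\|\Sigma^{1/2}\theta_j\|\ge s^{-8}-\delta$. So some coordinate $i$ of $\Sigma^{1/2}\theta_j$ has absolute value at least $s^{-9}$. Split $\mathcal J$ into $2r$ classes by this coordinate and its sign $\sigma$.

Fix a class. Suppose $y_0+\Sigma^{1/2}g$ and $y_0+\Sigma^{1/2}(g+t\sigma e_i)$, with $t>0$, are within $3s\delta$ of points $y_j$ and $y_k$ of that class, respectively. Then (6) gives $ts^{-9}\le6s\delta$.

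So on every line parallel to $e_i$, the values of $g$ that land within $3s\delta$ of the class lie in an interval of length $6s^{10}\delta$. Integrating and summing over the classes,
$$\Pr\big(\operatorname{dist}(y_0+\Sigma^{1/2}g,\mathcal Y)\le3s\delta\big)\le12rs^{10}\delta\le s^{11}\delta .$$

To return to signs, let $\phi$ be 1-Lipschitz on $\mathbb R^r$ and convolve it with $\mathcal N(0,\delta^4I)$. This changes $\phi$ by at most $\delta^2\sqrt r$ and bounds its third directional derivatives by $C\delta^{-4}$. The cubes of the row norms of $\tilde Q_2$ sum to at most $r\delta^6$. Replacing the signs by Gaussians one at a time gives
$$|\mathbb E\phi(\tilde Q_2^\top w)-\mathbb E\phi(\Sigma^{1/2}g)|\le Cr\delta^2 .$$
Apply this to a $(1/\delta)$-Lipschitz cutoff that equals 1 where $y_0+\cdot$ is within $2s\delta$ of $\mathcal Y$, and 0 beyond distance $3s\delta$. The error is at most $Cr\delta\le s^{11}\delta$. This proves (5).

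**Union bound.** Suppose more than $rf+\zeta c$ codes are exposed. Then $A$ contains at least $k=rf+\zeta c/2$ codes, and $k\le c$.

The set $A$ belongs to a deterministic family of at most $e^{o(c)}(3/\delta)^{rf}$ sets. A fixed set obeying (5) contains at least $k$ codes with probability at most $2^c(2s^{11}\delta)^k$. The total probability is at most
$$e^{o(c)}\big(12s^{11}\delta^{\zeta/2}\big)^c\le e^{o(c)}(12/s)^c\to0 .\qquad∎$$

### D.3 Completing Theorem 1

Proposition 1 covers $\alpha\ge(\log c)^{40}$. Otherwise $\Lambda=\Theta(\log c/\log\log c)$. Apply Proposition 2 with $\zeta=1/4$ and
$$r=\big\lfloor\min\{\alpha/2,\ \kappa'\log c/\log\log c\}\big\rfloor$$
for a small constant $\kappa'$. At most $3c/4$ codes are exposed, so $\rho(W)>r$.

If $\alpha\log\alpha=o(\log c)$, apply Proposition 2 with $\zeta/2$ and $r=\lfloor(1-\zeta)\alpha\rfloor$, the case $r\le0$ being trivial. This gives $\rho(W)\ge(1-\zeta)\alpha$. ∎

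## E Positive Temperature

**Part 1.** Use $h_j=(w_j)_{[r]}/\sqrt r$ exactly $n/c$ times in both views, and index the probability vectors by $j\in[c]$. With $a=\lambda/\sqrt{fr}$, we have $p_{jj}=1/(1+S_j)$, where
$$S_j=\sum_{k\ne j}\exp\big(a\langle(w_j)_{[r]},w_k\rangle-ar\big).$$
For large $f$,
$$\mathbb ES_j\le c\,e^{-ar}(\cosh a)^r\le c\exp\Big(-\lambda\sqrt{r/f}+\frac{\lambda^2}{2f}\Big)\le c^{-\zeta/3}.$$
The entropy of $p_j$ is at most $\sqrt{S_j}+S_j(1+\log c)$. Since $\bar p_j\ge p_{jj}/c$, we also have $KL(q\|\bar p)\le\frac1c\sum_jS_j$. Hence $\mathbb E\,\mathcal E\to0$.

**Part 2.** Let $P$ project onto the span of the embeddings, and let $\bar w$ be the mean code. By (F2) and $\alpha\to\infty$, w.h.p. every such $P$ satisfies
$$\frac1c\sum_j\|P(w_j-\bar w)\|^2\le\frac{r\|W\|^2}c\le(1+\zeta/4)r .$$
By Markov's inequality, a fraction at least $3\zeta/8$ of the codes has $\|P(w_j-\bar w)\|^2\le(1+\zeta)r$. For these codes, Jensen's inequality applied to the softmax denominator gives
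$$p_{ij}\le\frac1c\exp\big(\lambda\langle h_i,w_j-\bar w\rangle/\sqrt f\big)\le c^{\sqrt{1-\zeta^2}-1}\le\frac12 .$$
Lemma 1 finishes the proof. ∎

## F Arbitrary Sign Dictionaries

**Upper bound.** A vector whose sign pattern is $w_j$ exposes $j$. An $r$-dimensional subspace in general position meets exactly $2\sum_{i<r}\binom{f-1}i$ open orthants (Cover, 1965).

Let $r=\lceil f/2+\sqrt{f\log c}\rceil$. We may assume $r\le f$. Reflect the coordinates of the subspace at random. It misses a given orthant with probability
$$\Pr\big(\mathrm{Bin}(f-1,\tfrac12)\ge r\big)\le c^{-2}.$$
So some reflection meets the orthants of all $c$ codes.

**Lower bound.** Let $d(f,t)$ be the least $d$ such that any $t$ subsets of $[f]$ can be cut out by halfspaces from some configuration of $f$ points in $\mathbb R^d$. Alon, Frankl and Rödl (1985, Corollaries 1.2 and 1.3) prove that $d(f,f)\ge f/32$. They also prove that $d(f,t)=(1/2+o(1))f$ when $t/f^2\to\infty$ and $\log t=o(f)$.

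Take a family attaining $d(f,t)$ and encode its sets as sign vectors, called centers. Let the dictionary consist of the centers and all their Hamming neighbors. It has at most $t(f+1)$ distinct codes.

If $h$ exposes a center $w$, comparison with the $a$-th neighbor gives $h_aw_a>0$ for every $a$. So the rows of a basis matrix of any subspace exposing all codes form a configuration from which halfspaces cut out the whole family. Hence $\rho(W)\ge d(f,t)$. Taking $t=f$ and $t=f^3$ proves Theorem 3. ∎
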